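\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\R}{\mathbb{R}}

\title{The exact gap between two locality models for online learning on $\mathbb{R}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geneson, Singh, and Wang introduced two ways to make online learning on $\R$ local: inputs far from all earlier inputs are forbidden (Scenario~1), or they are allowed but cost the learner nothing (Scenario~2). They asked for the supremum $\rho_p(n)$ of the ratio between the two optimal $p$-losses over families of $n$ functions. For fixed $p$, their bounds were $\Omega(\log n)$ and $n-1$.

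We determine $\rho_p(n)$ exactly, by a recursion, for all $n\ge2$ and $p\ge1$. Their lower bound $\rho_p(2^k)\ge k$ is sharp for every $k$ if and only if
\[
p\le \frac{1}{1-\ln 2}=3.2588\ldots.
\]
For each larger $p$ we construct better families and find $\rho_p(n)$ up to an additive constant. The largest ratio over all exponents is $\sqrt{2n}-o(1)$. We also find the asymptotic value of $\rho_p(n)$ when $p$ depends arbitrarily on $n$. In contrast, we show that the two scenarios have the same optimal loss for every smoothness class $\mathcal G_q$.
\end{abstract}

\noindent{\bf Keywords}: online learning; unbounded domains; finite families; worst-case error bounds

\section{Introduction}

We work in the real-valued version \cite{GZ,klsf,long,xie} of the mistake-bound model \cite{littlestone}. A deterministic learner knows a family $F$ of functions $\R\to\R$, and an adversary hides some $f\in F$. In round $t=0,1,\dots,m$, the adversary names an input $x_t$, the learner announces a guess $\hat y_t$, and $f(x_t)$ is revealed. Given $p\ge1$, each round $t\ge1$ costs $|\hat y_t-f(x_t)|^p$. Round $0$ is free.

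Call round $t\ge1$ \emph{near} if $\min_{i<t}|x_t-x_i|\le1$. Geneson, Singh, and Wang \cite{GSW} defined two scenarios in terms of this condition. In Scenario~1, every round $t\ge 1$ must be near. In Scenario~2, the inputs are arbitrary and only near rounds are charged. The infimum over learners of the worst-case total cost, over all $f\in F$ and all permitted finite input sequences, is denoted by $\opt'_{p,\R}(F)$ in Scenario~1 and by $\opt^*_{p,\R}(F)$ in Scenario~2.

It is immediate that $\opt'_{p,\R}(F)\le\opt^*_{p,\R}(F)$. Problem~5.5 of \cite{GSW} asks for the value of
\[
\rho_p(n)=\sup\left\{\frac{\opt^*_{p,\R}(F)}{\opt'_{p,\R}(F)}:\ |F|=n,\ 0<\opt'_{p,\R}(F)<\infty\right\}.
\]
Geneson, Singh, and Wang proved that $\rho_p(n)\le n-1$, and they gave two constructions. The first shows that $\rho_p(2^k)\ge k$. The second shows that
\begin{equation}\label{eq:beta}
\rho_p(n)\ge\beta_p(n-1),\qquad\text{where}\quad \beta_p(x)=\left(\frac{2}{1+x^{-1/p}}\right)^p.
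\end{equation}
This bound tends to $\sqrt{n-1}$ as $p\to\infty$. To our knowledge, none of these three bounds has been improved. In this paper, we find how far each of them is from the truth.

\medskip
\noindent\textbf{Prediction with a perfect expert.}
Learning a finite family is closely related to predicting with the advice of $n$ experts, one of whom is always right. For absolute loss and outcomes $\pm1$, the optimal loss is asymptotic to $\log_2n$ \cite{CFHHSW}. Br\^anzei and Peres \cite{BP} found its exact value, which in this normalization is $k-1+n/2^k$ for $2^k\le n<2^{k+1}$. Vovk's aggregating algorithm \cite{vovk} gives logarithmic bounds for general losses. For general families, optimal loss was characterized up to a constant factor by scaled Littlestone trees \cite{AHKKV} and bounded by an entropy integral \cite{DMM}.

These papers do not consider locality, but we use their methods. Our learner is a version-space potential algorithm, as in \cite{BP,littlestone}. Our weighted trees extend those used by Filmus, Hanneke, Mehalel, and Moran \cite{FHMM} for $p=1$. The potential $c_p\ln n$ in Section~\ref{sec:fixed} is the noise-free case of Vovk's. From \cite{GSW} we take a two-round lower bound for Scenario~1 and the idea of inserting small bumps that reveal the hidden function.

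\medskip
\noindent{\bf Results.}
In Section~\ref{sec:exact} we solve the problem for all $n$ and $p$, by showing that $\rho_p(n)$ satisfies an explicit recursion (Theorem~\ref{thm:exact}). The lower bound uses families of piecewise linear functions.

Section~\ref{sec:fixed} treats fixed $p$. We prove that $\rho_p(n)=c_p\ln n+O_p(1)$ for an explicit constant $c_p$, and we find a phase transition at $p_0=1/(1-\ln2)$. For $p\le p_0$, we have
\[
\log_2n-0.09<\rho_p(n)\le\log_2n\qquad\text{and}\qquad\rho_p(2^k)=k.
\]
For $p>p_0$, unbalanced constructions beat $\log_2n$ by a constant factor (Theorem~\ref{thm:threshold}). In Section~\ref{sec:all} we compute $\sup_p\rho_p(n)$ exactly. It is the golden ratio when $n=3$, and it is always at most $\sqrt{2n-3}$ (Theorem~\ref{thm:sup}).

In Section~\ref{sec:grow} we let $p$ vary with $n$ (Theorem~\ref{thm:grow}). For $n\le p^p$, the bound \eqref{eq:beta} can be improved asymptotically by the factor $(1+r)^{1/(1+r)}$, where $r=n^{1/p}$, and by no more. Beyond this range the ratio climbs a staircase: if $n=p^{(\xi+o(1))p}$ for a noninteger $\xi>1$, then $\rho_p(n)\sim\lfloor\xi\rfloor2^p$.

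Section~\ref{sec:equal} shows that there is no gap for the classes $\mathcal G_q$, including in the range $1<q<2$, $p\ge q$ that was left undecided in \cite{GSW}. Section~\ref{sec:conc} lists some remaining questions.

\section{The exact value of the ratio}\label{sec:exact}

We begin with the recursion that gives the answer. We drop the subscript $p$ when it is clear from context.

\begin{defn}
Let $V_p(1)=0$. For $n\ge2$, let $V_p(n)$ be the least $v\ge V_p(n-1)$ such that
\begin{equation}\label{eq:rec}
\bigl(v-V_p(a)\bigr)^{1/p}+\bigl(v-V_p(n-a)\bigr)^{1/p}\ge2\qquad\text{for all integers }1\le a\le n/2.
\end{equation}
A nondecreasing sequence $U$ is \emph{$p$-safe at $m$} if
\[
\bigl(U(m)-U(a)\bigr)^{1/p}+\bigl(U(m)-U(m-a)\bigr)^{1/p}\ge2\qquad\text{for all integers }1\le a\le m/2,
\]
and it is \emph{$p$-safe} if this holds at every $m\ge2$.
\end{defn}

For example, $V_p(2)=1$ and $V_2(3)=25/16$.

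\begin{obs}\label{obs:compare}
Let $m_0\ge1$. If $U$ is nondecreasing, $U(m)\ge V_p(m)$ for $m\le m_0$, and $U$ is $p$-safe at $m$ for $m_0<m\le n$, then $V_p(n)\le U(n)$. Moreover, $V_p$ is $p'$-safe for $1\le p'\le p$, so $V_p(n)$ is nondecreasing in $p$.
\end{obs}

\begin{proof}
By induction on $m>m_0$, the number $U(m)$ satisfies all of the conditions on $v$ in the definition of $V_p(m)$. This proves the first claim. The second follows from the convexity of $y\mapsto y^{p/p'}$ and the first claim.
\end{proof}

Define a \emph{$p$-tree} to be a finite rooted tree in which each internal vertex has a left child and a right child, joined to it by edges whose lengths $A,B\ge0$ satisfy $A^{1/p}+B^{1/p}=2$. The lengths may depend on the vertex. The \emph{value} of the tree is the smallest distance from the root to a leaf.

\begin{lem}\label{lem:tree}
The largest value of a $p$-tree with $n$ leaves is $V_p(n)$. Consequently, $V_p(ab)\ge V_p(a)+V_p(b)$ for all positive integers $a,b$.
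\end{lem}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Suppose that the edges at the root have lengths $A,B$ and lead to subtrees with $a$ and $n-a$ leaves. By \eqref{eq:rec}, either $A\le V(n)-V(a)$ or $B\le V(n)-V(n-a)$. In both cases the value is at most $V(n)$.

Next we attain this value. If $V(n)=V(n-1)$, take an optimal tree with $n-1$ leaves and give one leaf two children at distance $1$. Otherwise, by minimality, equality holds in \eqref{eq:rec} for $v=V(n)$ and some $a$. Join optimal trees with $a$ and $n-a$ leaves to a new root by edges of lengths $V(n)-V(a)$ and $V(n)-V(n-a)$.

For the last claim, replace each leaf of an optimal tree with $a$ leaves by an optimal tree with $b$ leaves.
\end{proof}

The next lemma controls both scenarios with a single parameter. Let
\[
D(F)=\tfrac12\sup\bigl\{|f(x)-g(x)|:\ f,g\in F,\ |x-x'|\le1,\ f(x')=g(x')\bigr\}.
\]

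\begin{lem}\label{lem:upper}
If $|F|=n\ge2$, then $\opt'_{p,\R}(F)\ge D(F)^p$ and $\opt^*_{p,\R}(F)\le V_p(n)D(F)^p$.
\end{lem}

\begin{proof}
Given $f,g,x,x'$ as in the definition of $D=D(F)$, the adversary in Scenario~1 asks for $x'$ and then for $x$. One of $f(x)$ and $g(x)$ is at distance at least $|f(x)-g(x)|/2$ from the second guess. This proves the first inequality.

For the second, we may assume that $D<\infty$. The learner guesses $0$ in rounds that are not charged. Consider a near round with input $x$, and suppose that $m$ functions are consistent with the past. Let their distinct values at $x$ be $z_1,\dots,z_k$, with multiplicities $m_1,\dots,m_k$. These functions agree at an earlier input within distance $1$ of $x$, so $|z_i-z_j|\le2D$ for all $i,j$.

Let $I_i$ be the closed interval with center $z_i$ and radius $D(V(m)-V(m_i))^{1/p}$. For $i\ne j$ we have $V(m)\ge V(m_i+m_j)$, so by \eqref{eq:rec} the radii of $I_i$ and $I_j$ sum to at least $2D$. Thus the intervals meet pairwise, and hence they have a common point. The learner guesses such a point. If the output is $z_i$, then the round costs at most $D^p(V(m)-V(m_i))$ and $m_i$ functions remain consistent. The number of consistent functions never increases, so the costs sum to at most $D^pV(n)$.
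\end{proof}

\begin{thm}\label{thm:exact}
For all $n\ge2$ and $p\ge1$, we have $\rho_p(n)=V_p(n)$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:upper} gives $\rho_p(n)\le V(n)$. For the lower bound, take a $p$-tree with $n$ leaves and value $V(n)$. Number its leaves $1,\dots,n$ and its internal vertices $1,\dots,n-1$. Let $\sigma_{ij}=-1$ if leaf $i$ lies in the left subtree of vertex $j$, and let $\sigma_{ij}=1$ otherwise. With $\tau(x)=\max\{0,1-|x|\}$ and $\varepsilon>0$, let $F$ consist of the functions
\[
f_i(x)=\sum_{j=1}^{n-1}\Bigl(\sigma_{ij}\,\tau(x-4j)+\frac{i\varepsilon}{n}\,\tau(x-4j-2)\Bigr),\qquad 1\le i\le n.
\]
Call the intervals $(4j+1,4j+3)$ for $1\le j<n$ \emph{separators}. At each point of a separator, the $n$ functions take distinct values in $(0,\varepsilon]$.

In Scenario~1, the learner guesses the common value of the consistent functions when they have one, and guesses $0$ otherwise. The first input in a separator costs at most $\varepsilon^p$ and identifies the hidden function. All earlier inputs lie in one component of the complement of the separators, since different components are at distance at least $2$. On that component, either all of the functions vanish or they all equal $\pm\tau(x-4j)$ for a single $j$. So the earlier rounds contain at most one error, of size at most $1$. Hence $\opt'_{p,\R}(F)\le1+\varepsilon^p$. Also $\opt'_{p,\R}(F)\ge1$, since $D(F)\ge1$.

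In Scenario~2, the adversary walks down the tree from the root. Suppose that it is at vertex $j$, whose left and right edges have lengths $A$ and $B$. It asks for $4j-1$, where every $f_i$ vanishes, and then asks for $4j$. The second round is near. Since $A^{1/p}+B^{1/p}=2$, the guess $\hat y$ in that round satisfies $\hat y+1\ge A^{1/p}$ or $1-\hat y\ge B^{1/p}$. In the first case the adversary answers $-1$ and moves left, and otherwise it answers $1$ and moves right. The learner pays at least the length of the chosen edge. When the walk reaches leaf $i$, all of the answers agree with $f_i$. Therefore $\opt^*_{p,\R}(F)\ge V(n)$, and we let $\varepsilon\to0$.
\end{proof}

\section{A phase transition for fixed exponents}\label{sec:fixed}

In the language of Section~\ref{sec:exact}, the first construction in \cite{GSW} corresponds to a complete binary tree with unit edge lengths. Here we decide when it is better to split the functions unevenly. For $0<t\le1/2$, define
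\[
h_p(t)=\Bigl(\ln\frac1t\Bigr)^{1/p}+\Bigl(\ln\frac1{1-t}\Bigr)^{1/p},
\qquad\text{and let}\qquad
c_p=\Bigl(\frac{2}{\min_th_p(t)}\Bigr)^p.
\]
The minimum exists because $h_p(t)\to\infty$ as $t\to0$.

\begin{thm}\label{thm:log}
For all $n\ge2$ and $p\ge1$, we have $c_p\ln n-2^p\le\rho_p(n)\le c_p\ln n$.
\end{thm}

\begin{proof}
The sequence $c_p\ln m$ is $p$-safe, since $c_p^{1/p}h_p(a/m)\ge2$ for $1\le a\le m/2$. Observation~\ref{obs:compare} gives the upper bound.

For the lower bound we grow a tree in the manner of a Tunstall code \cite{tunstall}. Let $t$ minimize $h_p$. Starting from the root, give two children to every vertex whose distance from the root is less than $c_p\ln n-2^p$, using edges of lengths $c_p\ln\frac1t$ and $c_p\ln\frac1{1-t}$. These lengths are positive and their $p$th roots sum to $2$, so we obtain a finite $p$-tree whose edges have length at most $2^p$. The distance $\ell$ from the root to any leaf lies in $[c_p\ln n-2^p,\ c_p\ln n]$. A random walk that goes left with probability $t$ reaches that leaf with probability $e^{-\ell/c_p}\ge1/n$. So there are at most $n$ leaves, and Lemma~\ref{lem:tree} completes the proof.
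\end{proof}

In the rest of this section, we write $u=\ln\frac1t$ and $v=\ln\frac1{1-t}$.

\begin{lem}\label{lem:half}
The function $h_p$ attains its minimum at $t=1/2$ if and only if $p\le p_0=1/(1-\ln2)$.
\end{lem}

\begin{proof}
Let $\lambda=1-1/p$, so that $p\le p_0$ is equivalent to $\lambda\le\ln2$. We have
\[
p\,h_p'(t)=\frac1{(1-t)v^\lambda}-\frac1{tu^\lambda},
\]
which has the same sign as $G(t)=\ln\frac t{1-t}+\lambda\ln\frac uv$. Note that $G(1/2)=0$. Differentiating gives $t(1-t)G'(t)=1-\lambda M(t)$, where
\[
M(t)=\frac{1-t}u+\frac tv=\int_0^1\bigl(t^s+(1-t)^s\bigr)\,ds.
\]
Since $t\mapsto t^s$ is concave, $M(t)\le M(1/2)=1/\ln2$.

If $\lambda\le\ln2$, then $G'\ge0$. So $G\le0$ on $(0,1/2]$, and $h_p$ is nonincreasing there. If $\lambda>\ln2$, then $G'(1/2)<0$. So $G>0$ on an interval immediately to the left of $1/2$, and $h_p(t)<h_p(1/2)$ on that interval.
\end{proof}

\begin{thm}\label{thm:threshold}
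If $1\le p\le p_0$ and $2^k\le n<2^{k+1}$ with $k\ge1$, then
\[
\log_2n-0.09<k-1+\frac n{2^k}\le\rho_p(n)\le\log_2n.
\]
In particular $\rho_p(2^k)=k$. If $p>p_0$, then $\lim_{n\to\infty}\rho_p(n)/\log_2n=c_p\ln2>1$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:half}, $c_p=1/\ln2$ for $p\le p_0$ and $c_p>1/\ln2$ for $p>p_0$. Theorem~\ref{thm:log} now gives the upper bound and the last claim.

The lower bound is the one in \cite{BP}. Indeed, $V_p\ge V_1$, and \eqref{eq:rec} gives
\[
V_1(n)\ge1+\tfrac12V_1(\lfloor n/2\rfloor)+\tfrac12V_1(\lceil n/2\rceil).
\]
Induction on $k\ge0$ yields $V_1(n)\ge k-1+n/2^k$ for $2^k\le n\le2^{k+1}$. Finally, $\log_2x-x+1$ is maximized at $x=1/\ln2$, where it is less than $0.09$.
\end{proof}

For example, taking $t=1/100$ shows that $c_4\ln2>1.1$. The improvement is exponential in $p$.

\begin{prop}\label{prop:cp}
As $p\to\infty$, we have $c_p\sim2^p/(p\ln p)$. Hence $c_p=\Theta\bigl(2^p/(p\ln(2p))\bigr)$ uniformly for $p\ge1$.
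\end{prop}

\begin{proof}
We have $h_p(t)^p=u\bigl(1+(v/u)^{1/p}\bigr)^p$, with $u\ge\ln2$ and $t\le v\le2t\ln2$. For $t=(p\ln p)^{-p}$, this gives $(v/u)^{1/p}\le2/(p\ln p)$, so
\[
h_p(t)^p\le p\ln(p\ln p)\,e^{2/\ln p}=(1+o(1))\,p\ln p.
\]
Conversely, fix $\eta\in(0,1)$. If $u\ge(1-\eta)p\ln p$, then $h_p(t)^p\ge(1-\eta)p\ln p$. Otherwise, for large $p$, we have $(v/u)^{1/p}\ge e^{-u/p}u^{-1/p}\ge p^{\eta-1}/2$. Since $1+y\ge2^y$ on $[0,1]$, it follows that $h_p(t)^p\ge2^{p^\eta/2}\ln2>p\ln p$. This proves the first claim. The second follows because $1/\ln2\le c_p\le2^p/\ln2$ for all $p$.
\end{proof}

\section{The largest ratio over all exponents}\label{sec:all}

The bound $n-1$ from \cite{GSW} does not depend on $p$. We now find the best bound with this property. Define
\[
s_1=0,\qquad s_n=\frac{s_{n-1}+\sqrt{s_{n-1}^2+4}}2\quad(n\ge2),
\]
so that $s_n-s_{n-1}=1/s_n$. Thus $s_2=1$, $s_3=(1+\sqrt5)/2$, and $s_4>2$.

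\begin{thm}\label{thm:sup}
For all $n\ge2$, we have $\sup_{p\ge1}\rho_p(n)=\lim_{p\to\infty}\rho_p(n)=s_n$, and
\[
\sqrt{2n-3-\ln(n-1)}\le s_n\le\sqrt{2n-3}.
\]
\end{thm}

\begin{proof}
For $j\ge2$ we have $s_j^2-s_{j-1}^2=2-s_j^{-2}\ge1$. Hence $s_j^2\ge j-1$ and $s_n^2=2(n-1)-\sum_{j=2}^ns_j^{-2}$. The last sum lies between $1$ and $1+\ln(n-1)$, which gives the displayed bounds.

Next we claim that $(s_n-s_a)(s_n-s_b)\ge1$ whenever $a+b=n$ and $1\le a\le b$. Note that $s_n-s_a\ge b/s_n$ and $s_n-s_b\ge a/s_n$. If $a=1$, the product equals $1$. If $a=2$, it is at least $2(s_n-1)/s_n\ge1$, since $s_n\ge s_4>2$. If $a\ge3$, then $n\ge6$, and the product is at least
\[
\frac{ab}{s_n^2}\ge\frac{3(n-3)}{2n-3}\ge1.
\]
By the claim and the AM-GM inequality, $(s_n)$ is $p$-safe for every $p$. Thus $V_p(n)\le s_n$.

By Observation~\ref{obs:compare}, $V_p(n)$ increases to a limit $V_\infty(n)\le s_n$, and $V_\infty$ is $p'$-safe for every $p'\ge1$. Take $a=1$ in the definition of safety and let $p'\to\infty$. Power means converge to the geometric mean, so
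\[
V_\infty(n)\bigl(V_\infty(n)-V_\infty(n-1)\bigr)\ge1.
\]
By induction, $V_\infty(n)\ge s_n$.
\end{proof}

\section{Exponents that grow with the size of the family}\label{sec:grow}

The ratio is logarithmic in $n$ for fixed $p$, but it has order $\sqrt n$ in the limit $p\to\infty$. In this section we describe the whole transition between these two rates.

The function $\beta=\beta_p$ from \eqref{eq:beta} increases from $0$ to $2^p$ on $(0,\infty)$, with $\beta(1)=1$. Its derivative
\[
\beta'(x)=\frac{\beta(x)}{x(1+x^{1/p})}=\frac{2^p}{(1+x^{1/p})^{p+1}}
\]
is decreasing. Integrating $\beta'/\beta$, we obtain
\begin{equation}\label{eq:growth}
\Bigl(\frac yx\Bigr)^{1/(1+y^{1/p})}\le\frac{\beta(y)}{\beta(x)}\le\Bigl(\frac yx\Bigr)^{1/(1+x^{1/p})}\qquad\text{for }0<x\le y.
\end{equation}
We also need an elementary inequality.

\begin{lem}\label{lem:gm}
If $w_1,\dots,w_k>0$ have geometric mean $w$, then $\sum_ie^{-w_i}\le\max\{k-1,\ ke^{-w}\}$.
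\end{lem}

\begin{proof}
Suppose that the sum equals $S>k-1$. Any tuple with geometric mean $w$ and sum at least $S$ satisfies $e^{-w_i}\ge S-k+1$ for all $i$. Its entries are therefore bounded above, and hence bounded away from $0$. So the sum has a maximum over tuples with geometric mean $w$. At a maximizer, the numbers $w_ie^{-w_i}$ are all equal, by Lagrange multipliers. If $w_i<w_j$ there, then $w_j>1$, and
\[
e^{-w_j}<w_je^{-w_j}=w_ie^{-w_i}\le1-e^{-w_i}.
\]
This makes the sum less than $k-1$, a contradiction. So every entry of the maximizer equals $w$.
\end{proof}

\begin{thm}\label{thm:grow}
Consider a sequence of pairs $(n,p)$ with $n\to\infty$ and $p\ge1$, and let $r=n^{1/p}$.
\begin{enumerate}
\item If $r\le p$, then $\rho_p(n)\sim(1+r)^{1/(1+r)}\,\beta_p(n-1)$.
\item If $p^{k-1/2}\le r\le p^{k+1/2}$ for a fixed integer $k\ge1$, then
\[
2^{-p}\rho_p(n)=\max\bigl\{k-1,\ k\exp(-p\,r^{-1/k})\bigr\}+o(1).
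\]
\item If $\ln r/\ln(2p)\to\infty$, then $\rho_p(n)\sim c_p\ln n$.
\end{enumerate}
\end{thm}

Every sequence has a subsequence that falls under part 1, under part 2 with $r\ge p$, or under part 3. When $r\ge p$, the maximum in part 2 is at least $1/e$. So the theorem determines $\rho_p(n)$ up to a factor of $1+o(1)$ in all cases.

\begin{proof}
In part 3, Proposition~\ref{prop:cp} gives $2^p=o(c_p\ln n)$, so the claim follows from Theorem~\ref{thm:log}. In parts 1 and 2, the hypotheses force $p\to\infty$.

For part 1, set $L=1+r$. Then $L^{1/p}\to1$, so \eqref{eq:growth} gives
\[
\beta(Ln)\sim L^{1/L}\beta(n)\sim L^{1/L}\beta(n-1).
\]
It therefore suffices to prove that $V(n)\sim\beta(Ln)$. Note that $\beta(Ln)\to\infty$, since $\beta_p(x)\to\sqrt x$ for each fixed $x$.

\smallskip
\noindent\textbf{Step 1: the lower bound in part 1.}
We may assume that $V(n)<2^p$. For $2\le m\le n$, define $y_m$ by $\beta(y_m)=V(m)$, so that $y_2=1$. Since $2-\beta(y)^{1/p}=(\beta(y)/y)^{1/p}$, the case $a=1$ of \eqref{eq:rec} gives $\beta(y_{m-1})/\beta(y_m)\le1-1/y_m$ for $m\ge3$. By \eqref{eq:growth},
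\begin{equation}\label{eq:step}
\frac{y_{m-1}}{y_m}\le\Bigl(1-\frac1{y_m}\Bigr)^{1+y_{m-1}^{1/p}}.
\end{equation}
In particular $y_m-y_{m-1}\ge1$, so $y_m\ge m-1$.

Fix $\eta\in(0,1)$ and let $L'=\eta^{1/p}L$. For $m\ge\eta n+2$, the exponent in \eqref{eq:step} is at least $L'$, so the right side is at most $e^{-L'/y_m}\le1/(1+L'/y_m)$. Thus
\[
y_m-y_{m-1}\ge\frac{L'}{1+L'/y_m}\ge\frac{L'}{1+L/(\eta n)}=(1-o(1))L,
\]
where we used $L\le1+\sqrt n$ for $p\ge2$. Summing over $m$ gives $y_n\ge(1-\eta-o(1))Ln$. By \eqref{eq:growth}, $V(n)\ge(1-\eta-o(1))\beta(Ln)$, and $\eta$ was arbitrary.

\smallskip
\noindent\textbf{Step 2: the upper bound in part 1.}
Fix $K\in(1,2]$ and let $C=K/(K-1)$. Choose $Z\ge1$ so that $z/(10C)-1\ge2\ln(2+2z)$ for all $z\ge Z$. Then choose an integer $m_0\ge C^{1+Z}(2+2Z)^Z$. These constants depend only on $K$. Define
\[
U(m)=m_0+K\beta(Lm).
\]
Theorem~\ref{thm:sup} gives $V(m)\le U(m)$ for $m\le m_0$. We will show that $U$ is $p$-safe at every $m$ with $m_0<m\le n$, as soon as $L^{1/p}\le K$. Observation~\ref{obs:compare} then yields $V(n)\le(K+o(1))\beta(Ln)$, and we let $K\to1$.

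Fix such an $m$ and an integer $1\le a\le m/2$. Set $z=(Lm)^{1/p}$ and $\theta=\beta(La)/\beta(Lm)$. Then $1\le z\le Kr\le2p$ and $1+z\le KL$. Hence
\[
U(m)-U(m-a)\ge KLa\,\beta'(Lm)\ge a\Bigl(\frac2{1+z}\Bigr)^p,
\]
while $U(m)-U(a)=K(1-\theta)\bigl(2z/(1+z)\bigr)^p$. So it suffices to prove that
\begin{equation}\label{eq:need}
a^{1/p}+z\bigl(K(1-\theta)\bigr)^{1/p}\ge1+z.
\end{equation}
This is clear if $K(1-\theta)\ge1$, so assume that $\theta>1/C$. By \eqref{eq:growth},
\begin{equation}\label{eq:theta}
\theta\le(a/m)^{1/(1+z)}\le2^{-1/(1+z)}\le1-\frac1{2+2z}.
\end{equation}
Since $y^{1/p}\ge1+(\ln y)/p$ for $y>0$, inequality \eqref{eq:need} follows from
\begin{equation}\label{eq:need2}
a^{1/p}-1\ge\frac zp\ln(2+2z).
\end{equation}

If $z<Z$, then \eqref{eq:theta} gives $a\ge m\theta^{1+z}\ge(2+2Z)^Z$, and \eqref{eq:need2} holds because $a^{1/p}-1\ge(\ln a)/p$. If $z\ge Z$, we use the formula for $\beta$ to rewrite $\theta>1/C$ as the first inequality in
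\[
1+(La)^{-1/p}<C^{1/p}\Bigl(1+\frac1z\Bigr)\le\Bigl(1+\frac{2C}z\Bigr)\Bigl(1+\frac1z\Bigr)\le1+\frac{5C}z.
\]
Here we used $C^{1/p}\le1+C/p$ and $1\le z\le2p$. As $L^{1/p}\le2$, it follows that $a^{1/p}\ge z/(10C)$. Now \eqref{eq:need2} holds by the choice of $Z$, since $z/p\le2$.

\smallskip
\noindent\textbf{Step 3: the lower bound in part 2.}
For $1\le j\le k$ and large $n$, Lemma~\ref{lem:tree} and \eqref{eq:beta} give
\[
V(n)\ge jV(\lfloor n^{1/j}\rfloor)\ge j\beta(n^{1/j}/2)\ge j\,2^p\exp\bigl(-2^{1/p}p\,r^{-1/j}\bigr).
\]
We use the fact that
\begin{equation}\label{eq:unif}
\sup_{w>0}|e^{-\gamma w}-e^{-w}|\to0\qquad\text{as }\gamma\to1.
\end{equation}
Taking $j=k$ gives $2^{-p}V(n)\ge k\exp(-pr^{-1/k})-o(1)$. If $k\ge2$, then $pr^{-1/(k-1)}\to0$, so taking $j=k-1$ gives $2^{-p}V(n)\ge k-1-o(1)$.

\smallskip
\noindent\textbf{Step 4: the upper bound in part 2.}
Let $\delta=2^p/p$, and consider any $p$-tree with $m$ leaves and value greater than $\delta$. Walk down from the root, always taking a shorter edge, until the total length first exceeds $\delta$. The subtrees below the edges that we declined are disjoint, so together they have at most $m$ leaves. Therefore at some vertex of the walk, where we took an edge of length $B$ and declined an edge of length $A$, the declined subtree has at most $mB/\delta$ leaves. Note that $0<B\le1$. The value of the whole tree is at most $\delta+A$ plus the value of this subtree.

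Start with an optimal tree with $n$ leaves, and repeat this operation until the value is at most $\delta$. If there are $N$ repetitions, with lengths $A_i,B_i$, then
\[
V(n)\le(N+1)\delta+\sum_{i=1}^NA_i\qquad\text{and}\qquad\prod_{i=1}^N\frac\delta{B_i}\le n.
\]
In particular $N\le\ln n/\ln\delta=O(\ln p)$. Write $B_i=(2w_i/p)^p$ with $0<w_i\le p/2$. Then $A_i=2^p(1-w_i/p)^p\le2^pe^{-w_i}$, so
\[
2^{-p}V(n)\le o(1)+\sum_ie^{-w_i}\qquad\text{and}\qquad\prod_i\frac p{w_i}\le p^{N/p}r=(1+o(1))r.
\]
Discard every $i$ with $w_i>\ln p$. This changes the sum by at most $N/p=o(1)$ and does not increase the product. If $j$ indices remain, then $(p/\ln p)^j\le(1+o(1))p^{k+1/2}$, so $j\le k$ for large $p$. If $j<k$, the sum is at most $k-1$. If $j=k$, the geometric mean of the remaining $w_i$ is at least $(1-o(1))pr^{-1/k}$. Lemma~\ref{lem:gm} and \eqref{eq:unif} complete the proof.
\end{proof}

Since $(1+r)^{1/(1+r)}\le e^{1/e}<1.45$, the second construction in \cite{GSW} is within a factor of $1.45$ of optimal for all large $n\le p^p$. The next corollary gives its order of suboptimality for all parameters.

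\begin{cor}
With absolute implied constants, for all $n\ge2$ and $p\ge1$ we have
\[
\rho_p(n)=\Theta\left(\beta_p(n-1)\Bigl(1+\frac{\ln n}{p\ln(2p)}\Bigr)\right).
\]
\end{cor}

\begin{proof}
Otherwise the quotient of the two sides tends to $0$ or $\infty$ along some sequence of pairs $(n,p)$. Both $\rho_p(n)$ and $\beta_p(n-1)$ lie in $[1,\sqrt{2n}]$, so $n\to\infty$. Pass to a subsequence as described after the statement of Theorem~\ref{thm:grow}. In parts 1 and 2, $\ln n/(p\ln(2p))$ is bounded. When $r\ge p$, we have $\beta_p(n-1)\sim\beta_p(n)\in[2^p/e,\,2^p]$. So Theorem~\ref{thm:grow} and Proposition~\ref{prop:cp} keep the quotient bounded away from $0$ and $\infty$ in each case, a contradiction.
\end{proof}

\section{Scenarios 1 and 2 are equally hard for $\mathcal G_q$}\label{sec:equal}

For $q\ge1$, the class $\mathcal G_q$ of \cite{GSW} consists of the absolutely continuous $f:\R\to\R$ with $\int_\R|f'|^q\le1$. Dividing the functions in Theorem~\ref{thm:exact} by $4n$ puts them in every $\mathcal G_q$ without changing the ratio. Thus all of our lower bounds hold for subfamilies of $\mathcal G_q$. The full class has no gap.

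\begin{thm}
For all $p,q\ge1$, we have $\opt'_{p,\R}(\mathcal G_q)=\opt^*_{p,\R}(\mathcal G_q)$.
\end{thm}

\begin{proof}
Given a learner $\mathcal A$ for Scenario~1, we build a learner $\mathcal B$ for Scenario~2 with no larger worst-case loss. Let $f$ be the hidden function. Call an interval between consecutive distinct past inputs \emph{short} if its length is at most $1$.

The learner $\mathcal B$ keeps a list of intervals with disjoint interiors. Each has length at most $1$ and has past inputs as endpoints, and their union is the union of the short intervals. It lays copies of them end to end to form an interval $[0,T]$. Let $g$ be the continuous function on $[0,T]$ with $g(0)=0$ whose graph over each copy is a translate of the graph of $f$ over the original. Then $\mathcal B$ simulates $\mathcal A$ on $g$, starting with the input $0$.

If an input $x$ is a repeat, $\mathcal B$ answers correctly. If its round is not near, $\mathcal B$ guesses $0$. Neither case creates a short interval. Two cases remain.

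Suppose that $x$ lies inside a listed interval with left endpoint $a$, whose copy has left endpoint $a'$. Then $\mathcal B$ gives $\mathcal A$ the input $a'+x-a$, receives a guess $\hat z$, and guesses $f(a)+\hat z-g(a')$.

Otherwise $x$ creates one or two short intervals outside the listed ones. Let $a$ be the other endpoint of one of them. Then $\mathcal B$ gives $\mathcal A$ the input $T+|x-a|$, receives $\hat z$, guesses $f(a)+\operatorname{sgn}(x-a)(\hat z-g(T))$, and appends this interval to the list.

In both cases the two learners have the same absolute error, and $\mathcal B$ can compute the correct output for $\mathcal A$ once it sees $f(x)$. If there is a second new short interval, $\mathcal B$ now appends it too. It gives $\mathcal A$ the right endpoint of the new copy, ignores the guess, and supplies the correct output.

Each input given to $\mathcal A$ after the first is within distance $1$ of the left endpoint of its copy, which was an earlier input. So the simulation obeys Scenario~1. The final $g$, extended by constants to $\R$, satisfies $\int|g'|^q\le\int|f'|^q\le1$. Hence $\opt^*_{p,\R}(\mathcal G_q)\le\opt'_{p,\R}(\mathcal G_q)$, and the reverse inequality holds for every family.
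\end{proof}

\section{Conclusion}\label{sec:conc}

We determined how much harder Scenario~2 can be than Scenario~1 for a family of $n$ functions. The logarithmic construction of Geneson, Singh, and Wang is optimal for all powers of two exactly when $p\le1/(1-\ln2)$. Their second construction is optimal up to a constant factor exactly when $\ln n=O(p\ln(2p))$. Their upper bound $n-1$ can be lowered to $s_n\sim\sqrt{2n}$, and no further without reference to $p$.

Some questions remain. For $1<p\le p_0$ and $n$ not a power of two, we have a recursion for $\rho_p(n)$ and an estimate within $0.09$, but no closed form. Is an almost even split always optimal in \eqref{eq:rec} when $p=2$? It would also be interesting to find the largest ratio for the convex hull of $n$ functions, and to characterize the infinite families for which the two scenarios have the same optimal loss.

\end{document}
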